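\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\De}{\Delta}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ga}{\Gamma}
\newcommand{\Om}{\Omega}
\newcommand{\Wsi}{\widetilde{\sigma}}
\newcommand{\Wc}{\widetilde{c}}
\newcommand{\wR}{\widehat{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hht}{{\hat t}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\toop}{\stackrel{\PP}{\longrightarrow}}

\newtheorem{theo}{Theorem}[section]
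\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Testing the rank of the volatility process:\\ limit theory without square roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacod and Podolskij proved a stable central limit theorem for their test of the maximal rank of a diffusion matrix $c$, assuming that a square root of $c$ is a regular It\^o semimartingale. They left open whether the assumption can be placed on $c$ itself. In this paper we settle this question, for the same statistics and with no restriction on the times at which the rank drops. The law of large numbers holds whenever $c$ is a continuous It\^o semimartingale and all coefficients are locally bounded. The central limit theorem holds if, in addition, the drift, the volatility of $c$ and the leverage are semimartingales, the last two being measured by bracket densities. This covers Heston and Wishart models that reach the boundary. Finally, we show by counterexamples that the condition on the leverage cannot be omitted, however regular $c$ is, and that integrability of the drift of $c$ is not enough.
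\end{abstract}

\section{Introduction}

High frequency observations of a multivariate price process carry information on the number of Brownian motions that drive it. Consider a $d$-dimensional continuous It\^o semimartingale
\begin{equation}\label{sde}
dX_t=b_t\,dt+\si_t\,dW_t,
\end{equation}
observed at the times $i\De_n\in[0,T]$, where $\De_n\to0$. The number in question is the maximal rank $R_T$ of the diffusion matrix $c_t=\si_t\si_t^*$ over the observation period.

Inference on $R_T$ was initiated by Jacod, Lejay and Talay \cite{JLT}. Jacod and Podolskij \cite{JP} added a small simulated Brownian motion to the data and compared sums of squared determinants of increments at two frequencies. Their main result \cite[Theorem 3.2]{JP} is a stable central limit theorem for these sums, which gives a test of $R_T=r$ with exact asymptotic level. It rests on an assumption, called (H), under which $b$, $\si$ and the volatility of $\si$ are continuous It\^o semimartingales. Since $X$ determines $c$ but not $\si$, they ask in \cite[Remark 2.1]{JP} for an assumption on $c$ instead, and report that they could not obtain one.

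The distinction matters when the rank changes, because the matrix square root is not smooth there. A single Heston factor that reaches zero may destroy (H). To our knowledge the question has remained open. The extension to noisy data by Fissler and Podolskij \cite{FP} assumes (H) as well. Rei\ss\ and Winkelmann \cite{RW} developed eigenvalue tests with non-asymptotic critical values, which depend on the regularity of $c$ and on a spectral gap, and Steck \cite{St} added an adapted drift for deterministic $c$. Their pathwise estimates do not reach the scale needed here. If $c$ has rank at most $r$ and is $\beta$-H\"older, and there is no gap, they bound the $(r+1)$th eigenvalue of an average of $c$ over a time $\De_n$ by a multiple of $\De_n^\beta$. For an It\^o semimartingale one must take $\beta<1/2$, whereas the limit theory of \cite{JP} takes place at the order $\De_n$.

We prove three results. First, the law of large numbers behind the test holds as soon as $c$ is a continuous It\^o semimartingale and all coefficients are locally bounded (Theorem \ref{LLN}). Second, the central limit theorem holds, with the same rate and the same studentization, if moreover $b$ and the diffusion matrix of the pair $(X,c)$ are semimartingales, possibly with jumps, up to terms that are H\"older of order above $1/2$ (Theorem \ref{CLT}). This assumption is intrinsic and strictly weaker than (H). Third, the literal substitution of $c$ for $\si$ in (H) is \emph{not} sufficient for the central limit theorem. With $b=0$ and $c$ a polynomial in a Brownian motion, an irregular leverage $d\langle X,c\rangle_t/dt$ can drive the rejection probability under the null to $1$ along a subsequence (Proposition \ref{CE2}).

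The main new ingredient is Proposition \ref{key}. While some eigenvalues of $c$ are close to zero, the range of $c$ can change completely between two observations, and the normalized determinants need not have bounded moments. We show that the total contribution of all such blocks of observations is $O_\PP(\De_n^{1-\ep})$ for every $\ep>0$. Several other ingredients are borrowed. The statistics, the function $\gamma_r$ below and the cancellation of odd terms come from \cite{JP}. Using the pseudo-inverse of $c$ to avoid differentiating $\si$ is an idea from stochastic invariance theory \cite{ABI}. We control a sequence of growing matrices through their determinants, as in stochastic regression \cite{LW}, and we compute a bias from a backward equation, as in the analysis of Euler schemes \cite{TT}.

Section \ref{S2} contains the model, the statistics and the assumptions. The limit theorems and the test are stated in Section \ref{S3}, and the counterexamples in Section \ref{S4}. Section \ref{S5} contains the proofs.

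\section{Model, statistics and assumptions}\label{S2}

\subsection{The setting and the hypotheses}

On a filtered space $(\Om,\f,(\f_t)_{t\ge0},\PP)$ satisfying the usual conditions, let
\[
X_t=X_0+\int_0^tb_s\,ds+M_t,\qquad \langle M,M\rangle_t=\int_0^tc_s\,ds,
\]
where $M$ is a $d$-dimensional continuous local martingale and $c$ is continuous. Put
\[
r_t=\rank(c_t),\qquad R_T=\sup_{t<T}r_t,\qquad
\Om_T^r=\{R_T=r\},\qquad \Om_T^{\le r}=\{R_T\le r\}.
\]
The null hypothesis is $\Om_T^r$. As $r_t$ is lower semicontinuous, it equals $R_T$ on a non-empty open subset of $[0,T)$.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $c^+$ for the Moore--Penrose inverse. The eigenvalues of $c$ are $\la_1(c)\ge\dots\ge\la_d(c)$. Inequalities between symmetric matrices refer to their quadratic forms.

\subsection{The perturbed statistics}

We recall the construction of \cite{JP}. Fix an invertible $d\times d$ matrix $\Wsi$ and set $\Wc=\Wsi\Wsi^*$. Let $W'$ be a simulated $d$-dimensional Brownian motion. It is defined on a product extension of the filtered space, and is thus independent of $\f$. For $\ka=1,2$ let $Z^{n,\ka}=X+\sqrt{\ka\De_n}\,\Wsi W'$ and
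\begin{equation}\label{stat}
f_i^{n,\ka}=\det\bigg(\Big(\frac{Z^{n,\ka}_{(2id+\ka l)\De_n}-Z^{n,\ka}_{(2id+\ka(l-1))\De_n}}{\sqrt{\ka\De_n}}\Big)_{1\le l\le d}\bigg)^2,
\qquad
S_t^{n,\ka}=2d\De_n\sum_{i=0}^{[t/2d\De_n]-1}f_i^{n,\ka}.
\end{equation}
The estimator of the rank and its variance estimator are
\[
\wR(n,T)=d-\frac{\log(S_T^{n,2}/S_T^{n,1})}{\log2},\qquad
V(n,T)=\frac{4d^2\De_n}{(\log2)^2}\sum_{i=0}^{[T/2d\De_n]-1}
\Big(\frac{f_i^{n,1}}{S_T^{n,1}}-\frac{f_i^{n,2}}{S_T^{n,2}}\Big)^2.
\]
Expanding the square gives the expression for $V(n,T)$ used in \cite{JP}.

\subsection{Assumptions}

Let $\mathcal V$ be the Euclidean space of pairs $(\beta,\nu)$, where $\beta\in\R^d$ and $\nu$ is a symmetric $d\times d$ matrix. We call a process locally bounded if it is bounded on $[0,T_k)$ for stopping times $T_k\uparrow\infty$.

\medskip\noindent{\bf Assumption (H1):} We have
\[
c_t=c_0+\int_0^ta_s\,ds+N_t,
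\]
where $N$ is a continuous local martingale, and the bracket of the $\mathcal V$-valued process $(M,N)$ is $\int_0^tC_s\,ds$. The processes $b,a,C$ are progressively measurable and locally bounded.

\medskip\noindent{\bf Assumption (H2):} (H1) holds, and $Y=(b,C)$ is the sum of a semimartingale and of an adapted process whose paths are locally H\"older of some fixed order $\chi>1/2$.

\medskip
The blocks of $C$ are $c$, the leverage $d\langle X,c\rangle_t/dt$, and $d\langle c,c\rangle_t/dt$. They are all determined by $X$. The semimartingale in (H2) is arbitrary: it may jump, and its characteristics may be singular.

\begin{rem}\label{examples}
a) Under (H), the process $c=\si\si^*$ has a locally bounded drift, and the entries of $C$ are polynomials in $\si$ and its volatility $v$. So (H) implies (H2).

b) Let $X$ consist of some components of a non-exploding diffusion whose drift is $C^2$ and whose diffusion \emph{matrix} is $C^3$. Then $Y$ is a $C^2$ function of the state, so (H2) holds. This includes all polynomial diffusions \cite{FL}, such as Heston, Wishart and Wright--Fisher models, whatever their boundary behavior.

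c) Let $\si$ be as in (H), let $dV_t=(\alpha_1-\alpha_2V_t)\,dt+\alpha_3\sqrt{V_t}\,dW^1_t$ with $\alpha_1\ge0$, and let $dX_t=\sqrt{V_t}\,\si_t\,dW_t$. The entries of $C$ are polynomials in $\si$, $v$, $V$ and $V^{3/2}$. Convex functions of semimartingales are semimartingales, so (H2) holds. Suppose now that $|\si_t|=1$ and that $V$ is a squared Bessel process of dimension in $(0,1)$. Every square root of $c$ has Euclidean norm $\sqrt V$, which is not a semimartingale \cite[Chapter XI, Section 1]{RY}. Hence (H) fails for every representation \eqref{sde}.
\end{rem}

\section{The asymptotic results and the test}\label{S3}

\subsection{Notation}

For $d\times d$ matrices $A,B$, let $\gamma_r(A,B)$ be the coefficient of $h^{d-r}$ in $\det(A+hB)$. Take a vector $b$, a covariance operator $C$ on $\mathcal V$ and a $d\times d$ matrix $e$. Let $(\bar M,\bar N)$ be a Brownian motion in $\mathcal V$ with covariance $C$, and $\bar W'$ an independent standard Brownian motion in $\R^d$. Let $A^\ka$ and $B^\ka$ have the columns
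\[
A^\ka_l=\frac{\bar M_{\ka l}-\bar M_{\ka(l-1)}}{\sqrt\ka},\qquad
B^\ka_l=b+\Wsi\,\frac{\bar W'_{\ka l}-\bar W'_{\ka(l-1)}}{\sqrt\ka}
+\frac1\ka\int_{\ka(l-1)}^{\ka l}\bar N_s\,e\,d\bar M_s .
\]
We set
\begin{equation}\label{F}
F^\ka=\gamma_r(A^\ka,B^\ka)^2,\qquad \Ga_r(b,C,e)=\E(F^\ka),\qquad
\Theta_r^{\ka\ka'}(b,C,e)=\E(F^\ka F^{\ka'}).
\end{equation}
By scaling, the law of $F^\ka$ does not depend on $\ka$. Finally, put
\[
\Ga(r)_t=\Ga_r(b_t,C_t,c_t^+),\qquad \Theta(r)^{\ka\ka'}_t=\Theta_r^{\ka\ka'}(b_t,C_t,c_t^+),\qquad
S(r)_t=\int_0^t\Ga(r)_s\,ds.
\]
The matrix $c_t^+$ blows up when the rank is about to drop. Nevertheless, under (H1) the paths of $\Ga(r)$ and $\Theta(r)$ are essentially bounded on $[0,T]$ on the set $\Om_T^{\le r}$; see \eqref{Fbound}. The following is the counterpart of \cite[Lemma 3.1]{JP}.

\begin{lem}\label{pos}
If $r_t<r$, then $\Ga(r)_t=\Theta(r)_t^{\ka\ka'}=0$. If $r_t=r$, then $\Ga(r)_t>0$ and $\Theta(r)_t^{11}=\Theta(r)_t^{22}>\Theta(r)_t^{12}$.
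\end{lem}

\subsection{The limit theorems}

\begin{theo}\label{LLN}
Assume (H1) and let $r\in\{0,\dots,d\}$. In restriction to $\Om_T^{\le r}$ we have, for $\ka,\ka'=1,2$,
\begin{gather}
\sup_{t\le T}\Big|\frac{S_t^{n,\ka}}{(\ka\De_n)^{d-r}}-S(r)_t\Big|\toop0,\label{lln1}\\
\frac{2d\De_n}{(\ka\ka'\De_n^2)^{d-r}}\sum_{i=0}^{[T/2d\De_n]-1}f_i^{n,\ka}f_i^{n,\ka'}
\toop\int_0^T\Theta(r)_s^{\ka\ka'}ds.\label{lln2}
\end{gather}
Moreover, $\max_{i<[T/2d\De_n]}f_i^{n,\ka}=O_\PP(\De_n^{d-r-\ep})$ on this set, for every $\ep>0$.
\end{theo}

Our main result concerns the two-dimensional process $U(r)^n$ with components
\[
U(r)^{n,\ka}=\frac1{\sqrt{\De_n}}\Big(\frac{S^{n,\ka}}{(\ka\De_n)^{d-r}}-S(r)\Big).
\]

\begin{theo}\label{CLT}
Assume (H2) and let $r\in\{0,\dots,d\}$. In restriction to $\Om_T^{\le r}$, the processes $(U(r)^n_t)_{t\le T}$ converge $\f$-stably in law to a process $\mathcal U(r)$ defined on an extension of the space. Given $\f$, the limit is a continuous centered Gaussian martingale with
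\begin{equation}\label{cov}
\E\big(\mathcal U(r)_t^\ka\,\mathcal U(r)_t^{\ka'}\mid\f\big)
=2d\int_0^t\big(\Theta(r)_s^{\ka\ka'}-\Ga(r)_s^2\big)\,ds .
\end{equation}
\end{theo}

By Remark \ref{examples}, this strictly extends \cite[Theorem 3.2]{JP}. Under (H) the limits agree with those given there in terms of $\si$ and $v$, since they are limits of the same statistics.

\begin{rem}
The stability refers to the $\si$-field $\f$ of the model, which does not contain $W'$. This reading is necessary under (H) as well. For example, if $d=1$ and $X_t=t$, the summands of $U(0)^{n,1}$ contain a term linear in the increments of $W'$, and the limit is correlated with $W'$.
\end{rem}

\begin{cor}\label{feas}
Under (H1) we have $\wR(n,T)\toop R_T$ and $V(n,T)\toop V(T)$, where
\[
V(T)=\frac{4d}{(S(r)_T\log2)^2}\int_0^T\big(\Theta(r)_s^{11}-\Theta(r)_s^{12}\big)ds\in(0,\infty)\quad\text{on }\Om_T^r.
\]
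Under (H2), the variables $(\wR(n,T)-R_T)/\sqrt{\De_nV(n,T)}$ converge $\f$-stably in law to a standard normal variable $\Phi$ independent of $\f$.
\end{cor}

\subsection{The test for the maximal rank}

For $\alpha\in(0,1)$ define $z_\alpha$ by $\PP(|\Phi|>z_\alpha)=\alpha$. The critical region of \cite{JP} is
\[
\mathcal C_n^r=\big\{|\wR(n,T)-r|>z_\alpha\sqrt{\De_nV(n,T)}\big\}.
\]

\begin{prop}\label{test}
Under (H1) the test is consistent, that is, $\PP(\mathcal C_n^r\cap\{R_T\ne r\})\to\PP(R_T\ne r)$. Under (H2) we have $\PP(\mathcal C_n^r\mid A)\to\alpha$ for every $A\in\f$ with $A\subset\Om_T^r$ and $\PP(A)>0$.
\end{prop}

One-sided tests follow from Corollary \ref{feas} in the same manner.

\section{On the role of the assumptions}\label{S4}

In this section $T>0$ and the sequence $\De_n\to0$ are arbitrary, and $\Wsi=I$. We first show that no integrability exponent independent of $d$ can replace the local boundedness of $a$.

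\begin{prop}\label{CE1}
Let $d\ge3$ and $1\le p<d/2$. There is a model with $b=0$ and a non-random, absolutely continuous $c$ such that $R_T=1$, $\int_0^T|a_t|^pdt<\infty$, and $S_T^{n,2}/\De_n^{d-1}\toop\infty$ along a subsequence.
\end{prop}

Next, for a non-random function $\varrho:\R_+\to[1/4,3/4]$, consider two models.
\begin{itemize}
\item[(i)] $d=1$, $r=0$ and $X_t=\int_0^t\varrho_s\,ds$.
\item[(ii)] $d=2$, $r=1$ and $X_t=(B_t,\int_0^tW_s\,dB_s)$, where $B$ and $W$ are real Brownian motions with $d\langle B,W\rangle_t=\varrho_t\,dt$.
\end{itemize}
Both satisfy (H1) and have constant rank $r$. In model (ii) we have $b=0$ and
$c_t=\left(\begin{smallmatrix}1&W_t\\W_t&W_t^2\end{smallmatrix}\right)$, so that $c$ and all its iterated volatilities are continuous It\^o semimartingales with continuous coefficients. Only the leverage depends on $\varrho$.

\begin{prop}\label{CE2}
For each $\chi\in(0,1/2]$ there is a $\chi$-H\"older function $\varrho$ for which the conclusion of Theorem \ref{CLT} fails in both models. If $\chi<1/2$, then moreover $\limsup_n\PP(\mathcal C_n^r)=1$.
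\end{prop}

Model (i) shows that the threshold $1/2$ in (H2) is exact. Model (ii) shows that the regularity of $b$ and $c$ alone cannot give the central limit theorem.

\section{Proofs}\label{S5}

We begin with an outline. After localization, Subsection \ref{frames} expresses the limit in coordinates adapted to the range and the kernel of $c$. In these coordinates all parameters are bounded, however small $\la_r(c)$ is. Subsection \ref{irreg} discards the blocks of observations on which $c$ changes appreciably relative to its $r$th eigenvalue. The remaining blocks are compared with a model with frozen coefficients in Subsection \ref{reg}, which gives Theorem \ref{LLN}. Subsection \ref{bias} shows that the bias of this comparison is $o(\sqrt{\De_n})$ and proves Theorem \ref{CLT}. The last two subsections deal with the other statements.

\subsection{Localization and preliminaries}

Fix $T$ and $r$. For a bounded stopping time $\vartheta$, put $\hat c=c_\vartheta1_{\{\vartheta>0\}}$ and consider $X_{t\wedge\vartheta}+\hat c^{1/2}(B_t-B_{t\wedge\vartheta})$, where $B$ is a new independent Brownian motion. The coefficients $(b,c,a,C)$ of this process are those of $X$ on $[0,\vartheta)$, and equal $(0,\hat c,0,\mathrm{diag}(\hat c,0))$ afterwards. Take $\vartheta=T_k\wedge\inf\{t:r_t>r\}$ for a localizing sequence $(T_k)$. Then $\rank(\hat c)\le r$ by lower semicontinuity, and on $\Om_T^{\le r}$ we have $\vartheta\ge T$ for large $k$. So in Subsections \ref{frames}--\ref{bias} we may and do assume that
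\[
b,\ a,\ c,\ C\text{ are bounded and }r_t\le r\text{ identically.}
\]
Every semimartingale starting from $0$ belongs to $\mathcal H^2$ when stopped strictly before suitable times $T_k\uparrow\infty$ \cite[Theorem IV.13]{Pr}. Under (H2) we may therefore also assume that
\begin{equation}\label{Ydec}
Y=Y_0+Y^1+Y^2+Y^3,
\end{equation}
where $Y^1$ is a square-integrable martingale, $Y^2$ has square-integrable total variation, and $|Y^3_t-Y^3_s|\le K|t-s|^\chi$. Constants are denoted by $K$, with a subscript when they depend on an additional parameter. They never depend on $n$ or on the block.

After a further enlargement, $(M,N)=\int\Sigma\,dW$ with $\Sigma=C^{1/2}$ and $W$ a standard Brownian motion in $\mathcal V$. In an orthonormal basis we write $N=\sum_k\int\nu^k\,dW^k$. The process $W'$ is adjoined last, so it is independent of, and orthogonal to, the martingales introduced so far.

We write $\De=\De_n<1/2$, $\de=2d\De$, $\Ga_t=\Ga(r)_t$ and $\Theta_t=\Theta(r)_t$. The \emph{blocks} are the intervals $[z,z']=[i\de,(i+1)\de]$ with $0\le i<[T/\de]$. We usually omit the indices $n$ and $i$, and put
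\[
\xi^\ka=f_i^{n,\ka}/(\ka\De)^{d-r},\qquad \Av(\zeta)=\de\sum_i\E|\zeta_i| .
\]
By Doob's inequality, $\f_{z'}$-measurable variables $\zeta$ satisfy
\begin{equation}\label{doob}
\Av(\zeta^2)\to0,\quad \Av\big(\E(\zeta\mid\f_z)\big)=o(\sqrt\De)\quad\Longrightarrow\quad
\sup_{t\le T}\Big|\sqrt\De\sum_{i<[t/\de]}\zeta_i\Big|\toop0 .
\end{equation}
For a progressive process $\phi\in L^2(dt\otimes\PP)$, let $\phi_{[z]}$ be its average over $[z-\de,z]$, with $\phi_{[0]}=0$. This averaging is a contraction of $L^2(dt)$ and converges on continuous functions. Hence
\begin{equation}\label{leb}
\sum_i\E\int_z^{z'}|\phi_t-\phi_{[z]}|^2dt\to0 .
\end{equation}
For stopping times $z\le\rho\le\rho'\le z'$ and a bounded $\f_\rho$-measurable matrix $G\ge0$, the boundedness of $a$ gives
\begin{equation}\label{super}
\E\big(\tr(Gc_{\rho'})\mid\f_\rho\big)\le\tr(Gc_\rho)+K\De\|G\| .
\end{equation}
Take for $G$ the projection on the last $d-r+1$ eigenvectors of $c_\rho$. The min-max principle then yields
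\begin{equation}\label{superla}
\E\big(\la_r(c_{\rho'})\mid\f_\rho\big)\le\la_r(c_\rho)+K\De .
\end{equation}
The cases $r=0$ and $r=d$ are included throughout, with the usual conventions on empty matrices and with $\la_0(c)=1$.

\subsection{Frames and proof of Lemma \ref{pos}}\label{frames}

Let $c\ge0$ have rank $r$. A \emph{frame} of $c$ is a pair $(P,Q)$, where $P$ is a $d\times r$ matrix with $P^*cP=I$ and the columns of $Q$ form a basis of $\ker c$. The square matrix $(P,Q)$ is invertible, and $c=cPP^*c$, as one checks on its columns. If $\ee_1,\dots,\ee_d$ are orthonormal eigenvectors of $c$, chosen measurably, the \emph{eigenframe} is
\[
P=\big(\ee_k/\sqrt{\la_k(c)}\big)_{k\le r},\qquad Q=(\ee_k)_{k>r}.
\]
It satisfies $PP^*=c^+$ and $\det(P,Q)^{-2}=D(c):=\la_1(c)\cdots\la_r(c)$.

With a frame we associate the linear map $\LL(\beta,\nu)=(P^*\beta,Q^*\nu P)$ on $\mathcal V$. In the setting of \eqref{F}, and for fixed $\ka$, we also define
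\begin{equation}\label{frozen}
(\bar x_t,\bar m_t)=\LL(\bar M_t,\bar N_t),\qquad
\bar y_t=Q^*(bt+\sqrt\ka\,\Wsi\bar W'_t)+\int_0^t\bar m_s\,d\bar x_s .
\end{equation}
For paths $x$ in $\R^r$ and $y$ in $\R^{d-r}$, let
\[
H_\ka(x,y)=\det\bigg(\binom{(x_{\ka l}-x_{\ka(l-1)})/\sqrt\ka}{(y_{\ka l}-y_{\ka(l-1)})/\ka}_{1\le l\le d}\bigg)^2 .
\]
Suppose that $e=c^+$ and that $\bar M$ takes its values in the range of $c$. Suppose also that either $(P,Q)$ is the eigenframe or $Q^*\bar NQ=0$. Then
\begin{equation}\label{FH}
F^\ka=\det(P,Q)^{-2}H_\ka(\bar x,\bar y).
\end{equation}
Indeed, $Q^*A^\ka=0$, so multiplying $A^\ka+hB^\ka$ by $(P,Q)^*$ gives
$\det(P,Q)\gamma_r(A^\ka,B^\ka)=\det\binom{P^*A^\ka}{Q^*B^\ka}$. It remains to check that $Q^*\bar Nc^+d\bar M=\bar m\,d\bar x$. This is clear for the eigenframe. In the other case, the range of $(c^+-PP^*)c$ lies in $\ker c$, on which $Q^*\bar N$ vanishes.

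Give weight $1$ to the variables $x,m$ and weight $2$ to $y$. The generator of \eqref{frozen} strictly lowers the weighted degree of polynomials, so its exponential series terminates on them. Thus all moments of \eqref{frozen} are polynomials in the parameters, and whenever \eqref{FH} holds,
\begin{equation}\label{Psi}
\Ga_r(b,C,c^+)=\det(P,Q)^{-2}\,\Psi\big(Q^*b,\ Q^*\Wc Q,\ \LL C\LL^*\big)
\end{equation}
for a polynomial $\Psi$ depending only on $d$ and $r$. By the same argument, $\Ga_r$, $\Theta_r^{\ka\ka'}$ and $\E(F^\ka\bar W'_{2d})$ are polynomials in $(b,C,e)$.

\begin{proof}[Proof of Lemma \ref{pos}]
If $r_t<r$, then $\rank(A^\ka)<r$ and $F^\ka=0$. If $r_t=r$, use \eqref{FH} with the eigenframe. The first $r$ rows of the matrix in $H_\ka(\bar x,\bar y)$ have independent standard normal entries. Given $(\bar M,\bar N)$, the other entries have a joint density. So all leading principal minors are a.s.\ non-zero, and $F^\ka>0$ a.s.

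Now condition on all processes up to time $2d-1$ and, if $r<d$, also on the whole path of $(\bar M,\bar N)$. This fixes $F^1$. On the other hand, $F^2$ is the square of an affine function of a non-degenerate Gaussian vector. This function is not constant, since the cofactor of the bottom right entry is non-zero. Hence $F^1\ne F^2$ a.s., and $2(\Theta_t^{11}-\Theta_t^{12})=\E(F^1-F^2)^2>0$.
\end{proof}

\begin{lem}\label{struct}
For $dt\otimes\PP$-almost all $(t,\omega)$ with $r_t=r$, every frame of $c_t$ satisfies
\[
Q^*\nu_t^kQ=0\ \text{ for all }k,\qquad \|\LL C_t\LL^*\|\le K(1+\|Q\|^2).
\]
Under (H2) this holds a.s.\ for all $t$ with $r_t=r$.
\end{lem}

\begin{proof}
We have $\tr(\LL C_t\LL^*)=r+\sum_k|Q^*\nu_t^kP|^2$, so we may assume $r<d$. Consider first the eigenframe. The exterior power $\bigwedge^{r+1}c_t$ vanishes identically. By It\^o's formula, its derivative at $c_t$ in the direction $\nu_t^k$ vanishes a.e. In the eigenbasis, the minor with rows $1,\dots,r,l$ and columns $1,\dots,r,l'$ has the derivative $D(c_t)\,\ee_l^*\nu_t^k\ee_{l'}$. Hence $Q^*\nu_t^kQ=0$.

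Let $\mu(c)$ be the sum of the principal minors of order $r+1$, which is invariant under orthogonal changes of basis. Expanding in the eigenbasis, we find $\mu(c_t+h\nu)=hD(c_t)\tr(Q^*\nu Q)+O(h^2)$. If $Q^*\nu Q=0$, we find $\mu(c_t+h\nu)=-h^2D(c_t)|Q^*\nu P|^2+O(h^3)$. Since the drift of $\mu(c_t)\equiv0$ vanishes,
\[
\sum_k|Q^*\nu_t^kP|^2=\tr(Q^*a_tQ)\le K\qquad\text{a.e.}
\]
Any other frame has the form $(PO+QJ,QJ')$ with $O$ orthogonal, and the claim follows for it too. Finally, for the eigenframe the sums $\sum_k|Q^*\nu^kQ|^2$ and $\sum_k|Q^*\nu^kP|^2$ are polynomials in $(C,c^+,I-cc^+)$. Under (H2) they are right-continuous on the open set $\{t:r_t=r\}$, which gives the last assertion.
\end{proof}

By \eqref{FH} and $D(c_t)\le K\la_r(c_t)$, the variables $F^\ka$ associated with $(b_t,C_t,c_t^+)$ satisfy
\begin{equation}\label{Fbound}
\E\big((F^\ka)^p\big)\le K_p\,\la_r(c_t)^p,\qquad p\ge1,
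\end{equation}
for almost all $t$, and for all $t$ under (H2). Under (H2) the bounded processes $\Ga$ and $\Theta$ are therefore c\`adl\`ag. This is clear on the open set $\{r_t=r\}$, and \eqref{Fbound} gives continuity at all other times.

\subsection{The irregular blocks}\label{irreg}

Consider a block and write $\la_j=\la_j(c_z)$. For $h>0$ define
\[
\tau(h)=z'\wedge\inf\big\{t\ge z:\ \|(c_z+hI)^{-1/2}(c_t-c_z)(c_z+hI)^{-1/2}\|\ge1/4\big\},
\]
which is non-decreasing in $h$. For $1\le j\le r$, put $\tau_j=\tau(\la_j)$ if $\la_j\ge\De$, and $\tau_j=z$ otherwise. Then
\[
z=:\tau_{r+1}\le\tau_r\le\dots\le\tau_1\le\tau_0:=z'.
\]
We call $[\tau_{j+1},\tau_j)$ \emph{phase} $j$. The block is \emph{regular} if $\tau_r=z'$, and \emph{irregular} otherwise. This subsection proves the following estimate.

\begin{prop}\label{key}
For every $\ep>0$, both $\sum_i\xi^\ka1_{\{\tau_r<z'\}}$ and $\max_i\xi^\ka$ are $O_\PP(\De^{-\ep})$.
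\end{prop}

We need three lemmas. The first one counts the blocks in which a given phase ends early.

\begin{lem}\label{count}
For $1\le j\le r$ we have $\E\sum_i(\la_j+\De)1_{\{\tau_j<z'\}}\le K\log(1/\De)$.
\end{lem}

\begin{proof}
For non-random $h>0$ let
\[
\mathcal B(c,c')=\log\det(c+hI)-\log\det(c'+hI)+\tr\big((c+hI)^{-1}(c'-c)\big).
\]
This equals $\sum_k(\mu_k-\log(1+\mu_k))$, where the $\mu_k$ are the eigenvalues of $(c+hI)^{-1}(c'-c)$. So $\mathcal B\ge0$, and $\mathcal B(c_z,c_{\tau(h)})\ge1/40$ if $\tau(h)<z'$. Sum $\mathcal B(c_z,c_{\tau(h)})+\mathcal B(c_{\tau(h)},c_{z'})$ over all blocks. The logarithms telescope to at most $d\log(1+K/h)$, and by \eqref{super} the traces have total expectation at most $K/h$. Thus $\sum_i\PP(\tau(h)<z')\le K/h$.

If $\De\le h\le\la_j<2h$ and $\tau_j<z'$, then $\tau(h)<z'$. Hence each of the $O(\log(1/\De))$ dyadic ranges of $\la_j\ge\De$ contributes at most $K$. The blocks with $\la_j<\De$ contribute at most $K$ as well.
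\end{proof}

Let $1\le j\le r$ and $\la_j\ge\De$. Let $P_j=(\ee_k/\sqrt{\la_k})_{k\le j}$, built from the eigenvectors of $c_z$. For $z\le t\le\tau_j$ put
\[
g_t=P_j^*c_tP_j,\qquad w_t=g_t^{-1}P_j^*c_t,\qquad s_t^j=c_t-w_t^*g_tw_t .
\]
The definition of $\tau_j$ gives $I/2\le g_t\le3I/2$. Completing the square, we get
\begin{equation}\label{square}
(u-P_j\beta)^*c_t(u-P_j\beta)=u^*s_t^ju+(w_tu-\beta)^*g_t(w_tu-\beta),\qquad u\in\R^d,\ \beta\in\R^j.
\end{equation}
In particular the Schur complement $s_t^j$ satisfies $0\le s_t^j\le c_t$. It vanishes on $\ker c_t\oplus\mathrm{range}(P_j)$. Moreover, $P_jw_tu=u$ for $u\in\mathrm{range}(P_j)$, whereas $|w_tu|^2\le2u^*c_tu\le3\la_j|u|^2$ for $u$ orthogonal to this range. As $\|P_j\|=\la_j^{-1/2}$, we obtain
\begin{equation}\label{schur}
\rank(s_t^j)\le r-j,\qquad\|P_jw_t\|\le K.
\end{equation}
For $j=0$ the matrices $P_0$ and $w_t$ are empty and $s^0=c$, so \eqref{square} and \eqref{schur} remain true. We write $s_t=s_t^j$ when $t$ belongs to phase $j$. Note that $s_t=0$ in phase $r$.

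\begin{lem}\label{dir}
Let $u$ be an $\f_z$-measurable vector with $u^*(c_z+\De I)u\le2$, and put $\theta(u)=z'\wedge\inf\{t\in[z,z'):u^*s_tu>1\}$. Then $\theta(u)\ge\tau_r$ and, for all $p\ge1$,
\[
\E\Big(\sup_{z\le t\le\theta(u)}\big(u^*c_tu+\De^{-1}|u^*(Z_t^{n,\ka}-Z_z^{n,\ka})|^2\big)^p\,\Big|\,\f_z\Big)\le K_p .
\]
\end{lem}

\begin{proof}
The first claim is clear. Put $\alpha_j=\tau_j\wedge\theta(u)$, fix $j$, and work on the event $\{\alpha_{j+1}<\alpha_j\}\in\f_{\alpha_{j+1}}$. By continuity, $u^*s_t^ju\le1$ on $[\alpha_{j+1},\alpha_j]$. Let $\rho\le\rho'$ be stopping times in this interval. Apply \eqref{super} to $G=\tilde u\tilde u^*$ with $\tilde u=u-P_jw_\rho u$, and use \eqref{square} with $\beta=w_\rho u$ at both times. In view of \eqref{schur} and $\De|u|^2\le2$, this gives
\[
\E\big(|w_{\rho'}u-w_\rho u|^2\mid\f_\rho\big)\le2u^*s_\rho^ju+K\De|\tilde u|^2\le K_0 .
\]
We now use the John--Nirenberg argument. From any stopping time, the continuous process $w_tu$ moves by $\sqrt{2K_0}$ before $\alpha_j$ with conditional probability at most $1/2$. By iteration,
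$O_j=\sup_{\alpha_{j+1}\le t\le\alpha_j}|w_tu-w_{\alpha_{j+1}}u|$ satisfies $\PP(O_j>k\sqrt{2K_0}\mid\f_z)\le2^{-k}$. On the same interval,
\[
u^*c_tu\le1+\tfrac32|w_tu|^2\le1+6u^*c_{\alpha_{j+1}}u+3O_j^2 .
\]
Applying this for $j=r,\dots,0$ bounds all moments of $\sup_{t\le\theta(u)}u^*c_tu$. The bound on the increments follows from the Burkholder--Davis--Gundy inequality, the boundedness of $b$, and $\De|u|^2\le2$.
\end{proof}

The third lemma turns estimates in single directions into an estimate for a determinant. Call a family of events \emph{negligible} if their probabilities are $O(\De^p)$ for every $p$, uniformly over the blocks and over any other index.

\begin{lem}\label{vol}
Let $A,B$ be random symmetric matrices with $\De I\le A\le\De^{-K}I$ and $B\ge0$. Let $\Om'$ be an event and let $L\ge1$ be non-random. Suppose that the events $\Om'\cap\{u^*Au\le1,\ u^*Bu>L\}$, $u\in\R^d$, are negligible. Then $\det(A+B)\le4(1+L)^d\det A$ on $\Om'$, outside a negligible event.
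\end{lem}

\begin{proof}
The ellipsoid $\{u^*Au\le1\}$ lies in the ball of radius $\De^{-1/2}$, and its volume is at least a constant times $\De^{Kd/2}$. By Fubini's theorem and Markov's inequality, on $\Om'$ and outside a negligible event, at least half of this volume satisfies $u^*Bu\le L$. That half is contained in $\{u^*(A+B)u\le1+L\}$. Comparing volumes gives $(1+L)^{d/2}\det(A+B)^{-1/2}\ge\frac12\det(A)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Fix $\ep\in(0,1)$ and an integer $k_0\ge2/\ep$. Put $L=\De^{-\ep}$, which exceeds $d$ for large $n$.

\smallskip\noindent{\bf 1)} We construct $\f_{\tau_j}$-measurable matrices $E_j\ge c_{\tau_j}+\De I$, starting with $E_{r+1}=c_z+\De I$. Given $E_{j+1}$, set $\rho_0=\tau_{j+1}$ and $A_0=E_{j+1}$, and define recursively
\[
\rho_{k+1}=\tau_j\wedge\inf\{t\in[\rho_k,\tau_j):\tr(A_k^{-1}s_t)\ge L\},\qquad
A_{k+1}=A_k+s_{\rho_{k+1}}1_{\{\rho_{k+1}<\tau_j\}} .
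\]
Let $\ell_j$ be the number of $k\in\{1,\dots,k_0\}$ with $\rho_k<\tau_j$, and put $E_j=LA_{\ell_j}+c_{\tau_j}$. Note that $E_{j+1}\le LA_{\ell_j}\le E_j\le K_\ep L^{r+1}I$.

On $\{\rho_k<\tau_j\}$ we have $A_k\ge s_{\rho_k}+\De I$, so $\tr(A_k^{-1}s_{\rho_k})\le d$. Let $J=I-P_jw_{\rho_k}$. By \eqref{square}, $s_t\le J^*c_tJ$ throughout phase $j$, with equality at $\rho_k$. By \eqref{schur}, $G=JA_k^{-1}J^*$ has norm at most $K/\De$. So \eqref{super} and Markov's inequality give $\PP(\rho_{k+1}<\tau_j\mid\f_{\rho_k})\le K/L$. It follows that
\begin{equation}\label{ell}
\E(L^{\ell_j}\mid\f_{\tau_{j+1}})\le K_\ep,\qquad\PP(\ell_j=k_0)\le K_\ep\De^2 .
\end{equation}
If $\rho_{k+1}<\tau_j$, the matrix $A_k^{-1}s_{\rho_{k+1}}$ has trace $L$ by continuity, and rank at most $r-j$. Hence $\det A_{k+1}\le(1+L)^{r-j}\det A_k$, and
\begin{equation}\label{growth}
\det A_{\ell_j}\le K_\ep L^{(r-j)\ell_j}\det E_{j+1}.
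\end{equation}

\smallskip\noindent{\bf 2)} Let $\Om'=\{\ell_j<k_0\text{ for all }j\}$. By \eqref{ell}, this event occurs in every block with probability tending to $1$. On $\Om'$ we have $s_t\le LA_{\ell_j}$ for all $t\in[z,\tau_j)$. There, the inequality $u^*(LA_{\ell_j})u\le1$ implies $u^*(c_z+\De I)u\le1$ and $\theta(u)\ge\tau_j$.

For non-random $u$, apply Lemma \ref{dir} to $u1_{\{u^*(c_z+\De I)u\le1\}}$. It shows that the pair $(A,B)=(LA_{\ell_j},c_{\tau_j})$ satisfies the hypothesis of Lemma \ref{vol}. So does the pair $(E_0,\mathcal Z\mathcal Z^*)$, where $\mathcal Z$ is the matrix of normalized increments in \eqref{stat}. Thus, with probability tending to $1$, all blocks satisfy
\[
\det E_j\le KL^{2d}\det A_{\ell_j}\quad(0\le j\le r),\qquad
f_i^{n,\ka}\le\det(E_0+\mathcal Z\mathcal Z^*)\le KL^d\det E_0 .
\]
Combine this with \eqref{growth} and $\det E_{r+1}=\De^{d-r}\prod_{k\le r}(\la_k+\De)$. Since $\sum_j(r-j)\ell_j=\sum_{k=1}^r\sum_{j<k}\ell_j$, we obtain
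\begin{equation}\label{product}
\xi^\ka\le K_\ep L^{d(2r+3)}\prod_{k=1}^r\zeta(k),\qquad
\zeta(k)=(\la_k+\De)L^{\ell_0+\dots+\ell_{k-1}} .
\end{equation}

\smallskip\noindent{\bf 3)} If $\tau_k=z'$, the phases $j<k$ are empty and $\zeta(k)\le K$. Since $\ell_j$ is $\f_{\tau_j}$-measurable, \eqref{ell} and successive conditioning give $\E(\zeta(k)\mid\f_{\tau_k})\le K_\ep(\la_k+\De)$. By Lemma \ref{count},
\[
\E\sum_i\zeta(k)1_{\{\tau_k<z'\}}\le K_\ep\log(1/\De).
\]
So each $\max_i\zeta(k)$, and also $\sum_i\zeta(r)1_{\{\tau_r<z'\}}$, is $O_\PP(\log(1/\De))$. The claims follow from \eqref{product}, because $\ep$ is arbitrary.
\end{proof}

\subsection{The regular blocks and proof of Theorem \ref{LLN}}\label{reg}

From now on we write $\la=\la_r(c_z)$, $\tau=\tau_r$ and $\xi'^\ka=\xi^\ka1_{\{\tau=z'\}}$. Thus $\xi'^\ka=0$ if $\la<\De$. On $\{\la\ge\De\}$ let $(P,Q)$ be the eigenframe of $c_z$, with associated map $\LL$, and put $D=D(c_z)$ and $g_t=P^*c_tP$. Then
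\begin{equation}\label{sizes}
D\le K\la,\qquad\|P\|^2+\|\LL\|^2\le K/\la,\qquad
\la/2\le\la_r(c_t)\le3\la/2\quad\text{for }z\le t\le\tau .
\end{equation}
Rescale time by $\hht=z+t\De$ for $t\in[0,2d]$, and put $\varsigma=(\tau-z)/\De$. Let $\bar W_t=(W_\hht-W_z)/\sqrt\De$, and define $\bar W'$ likewise. For fixed $\ka$ set
\[
x_t=\frac{P^*(Z^{n,\ka}_\hht-Z^{n,\ka}_z)}{\sqrt\De},\qquad
y_t=\frac{Q^*(Z^{n,\ka}_\hht-Z^{n,\ka}_z)}{\De},\qquad
m_t=\frac{Q^*c_\hht P}{\sqrt\De}.
\]
Then $\xi^\ka=DH_\ka(x,y)$ exactly. Let $\xx_t$ consist of $(x_t,y_t,m_t)$ and of the values of $(x,y)$ at the integer times up to $t$. Apply Lemma \ref{dir} to the columns of $P$ and of $Q/\sqrt\De$, and note that $|m_t|^2\le\|g_\hht\|\tr(Q^*c_\hht Q)/\De$. This gives
\begin{equation}\label{mom}
\E\big(\sup\nolimits_{t\le\varsigma}|\xx_t|^p\mid\f_z\big)\le K_p,\qquad
\E\big((\xi'^\ka)^p\mid\f_z\big)\le K_p\la^p .
\end{equation}
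Up to time $\tau$ we have $s^r=0$, so by \eqref{square} the martingale $\int(Q^*-Q^*cPg^{-1}P^*)\,dM$ has zero bracket there. Put $(x^\circ_t,m^\circ_t)=\int_0^t\LL\Sigma_{\hat s}\,d\bar W_s$. On $[0,\varsigma]$ we obtain
\begin{equation}\label{dyn}
\begin{aligned}
dx_t&=dx_t^\circ+\sqrt\De\,P^*(b_\hht\,dt+\sqrt\ka\,\Wsi\,d\bar W'_t),\\
dy_t&=m_tg_\hht^{-1}dx_t^\circ+Q^*(b_\hht\,dt+\sqrt\ka\,\Wsi\,d\bar W'_t),\\
dm_t&=dm_t^\circ+\sqrt\De\,Q^*a_\hht P\,dt .
\end{aligned}
\end{equation}

We now freeze the coefficients. Under (H2) take $\bar b=b_z$ and $\bar\Sigma=\Sigma_z$. If only (H1) is assumed, take $\bar b=b_{[z]}$, and let $\bar\Sigma$ be $\Sigma_{[z]}$ with its $\R^d$-component projected on the range of $c_z$. In both cases
\begin{equation}\label{freeze}
\Av\Big(\int_0^{2d}\big(|b_\hht-\bar b|^2+|\Sigma_\hht-\bar\Sigma|^2\big)dt\Big)\to0 .
\end{equation}
In the first case this holds because $b$ and $\Sigma$ are bounded and c\`adl\`ag. In the second it follows from \eqref{leb}, since the projection changes $\Sigma_t$ by a term of squared norm $\tr((I-c_zc_z^+)c_t)\le K|c_t-c_z|$.

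Let $\bar\xi^\ka$ be the variable $F^\ka$ built from $\bar b$, $(\bar M,\bar N)=\bar\Sigma\bar W$, $\bar W'$ and $e=c_z^+$. On $\{\la\ge\De\}$ define $\bar\xx_t$ like $\xx_t$, from the corresponding processes \eqref{frozen}. There $\bar\xi^\ka=DH_\ka(\bar x,\bar y)$, by \eqref{FH}.

\begin{lem}\label{approx}
For all $\eta>0$ and $p\ge1$,
\[
\Av\Big(1_{\{\la\ge\eta\}}\Big(1_{\{\tau<z'\}}+\sup_{t\le\varsigma}\big(|\xx_t-\bar\xx_t|+|g_\hht^{-1}-I|\big)+|\xi'^\ka-\bar\xi^\ka|\Big)^p\Big)\to0 .
\]
\end{lem}

\begin{proof}
On $\{\la\ge\eta\}$ we have $\|P\|+\|\LL\|\le K_\eta$, and all terms have bounded moments of every order. It is therefore enough to treat each of them for one value of $p$. The indicator is handled by Lemma \ref{count}, and $g$ by the continuity of $c$. For $x-\bar x$ and $m-\bar m$ we use \eqref{dyn}, \eqref{freeze} and Doob's inequality. Next,
\[
y_t-\bar y_t=\int_0^t(m_sg_{\hat s}^{-1}-\bar m_s)\,dx_s^\circ+\int_0^t\bar m_s\,d(x^\circ-\bar x)_s+\int_0^tQ^*(b_{\hat s}-\bar b)\,ds ,
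\]
and the inequalities of Doob and Cauchy--Schwarz reduce this to the previous cases and \eqref{freeze}. The claim for $\xi'^\ka-\bar\xi^\ka$ follows because $H_\ka$ is a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LLN}]
The bound on the maximum is part of Proposition \ref{key}. Let $\zeta$ be $\xi^\ka$ or $\xi^\ka\xi^{\ka'}$, and define $\zeta'$ and $\bar\zeta$ accordingly. Let $\Upsilon$ be the polynomial $\Ga_r$ or $\Theta_r^{\ka\ka'}$, respectively.

Proposition \ref{key} gives $\de\sum_i|\zeta-\zeta'|\toop0$. For $\eta\in(0,1)$ we have $\Av(\zeta'1_{\{\la<\eta\}})\le K\eta$ by \eqref{mom}. On the blocks with $\la\ge\eta$, Lemma \ref{approx} lets us replace $\zeta'$ by $\bar\zeta$. Doob's inequality then lets us replace $\bar\zeta$ by $\E(\bar\zeta\mid\f_z)=\Upsilon(\bar b,\bar\Sigma\bar\Sigma^*,c_z^+)$.

The path of $c$ is uniformly continuous and has rank at most $r$. So $\sup_{z\le t\le z'}|c_t^+-c_z^+|\to0$, uniformly over these blocks. By \eqref{freeze} we may replace $\de\,\Upsilon(\bar b,\bar\Sigma\bar\Sigma^*,c_z^+)$ on them by $\int_z^{z'}\Upsilon(b_t,C_t,c_t^+)\,dt$. By \eqref{Fbound}, the integral over the rest of $[0,T]$ is at most $K\eta$ for large $n$. All these estimates are uniform over the partial sums. Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{lln1} and \eqref{lln2}.
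\end{proof}

\subsection{Proof of Theorem \ref{CLT}}\label{bias}

We now assume (H2), so that $\E(\bar\xi^\ka\mid\f_z)=\Ga_z$. Put $\varpi=\De^{-1/2}\sup_{z\le t\le z'}|Y_t-Y_z|$. By \eqref{Ydec} and Doob's inequality,
\begin{equation}\label{osc}
\Av(\varpi^2)\le K .
\end{equation}
For $\eta\in(0,1)$ and large $n$ we distinguish the $\f_z$-measurable events
\[
\EE_1=\{\la<\De^{3/4}\},\qquad\EE_2=\{\De^{3/4}\le\la<\eta\},\qquad\EE_3=\{\la\ge\eta\}.
\]
Lemma \ref{count} gives $\Av(1_{\EE_2\cap\{\tau<z'\}})\le K\De^{1/4}\log(1/\De)$. By \eqref{sizes}, a regular block on which $\EE_2$ occurs is contained in $\{t:0<\la_r(c_t)<2\eta\}$. This set decreases to the empty set as $\eta\downarrow0$. Hence
\begin{equation}\label{middle}
\lim_{\eta\to0}\limsup_n\Av(1_{\EE_2})=0 .
\end{equation}
To prove that an error is $o(\sqrt\De)$, it therefore suffices to have a bound of order $\sqrt\De$ on $\EE_2$ that is uniform in $\la$. A cancellation is needed only on $\EE_3$.

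Call a function of $\xx$ \emph{even} if it is unchanged when all $x$- and $m$-coordinates change sign, and \emph{odd} if it changes sign. The substitution $\bar W\to-\bar W$, with $\bar W'$ fixed, acts on $\bar\xx$ in exactly this way.

\begin{lem}\label{parity}
Let $\Pi$ be an even and $\Pi'$ an odd polynomial, of bounded degree and with uniformly bounded $\f_z$-measurable coefficients that vanish outside $\EE_3$. The coefficients may depend measurably on $t$. Then
\[
\Av\Big(\E\Big(\int_0^{2d}(Y_\hht-Y_z)\Pi(\bar\xx_t)\,dt\,\Big|\,\f_z\Big)\Big)=o(\sqrt\De),\qquad
\Av\Big(\E\Big(\int_0^{2d}\phi_\hht\,\Pi'(\bar\xx_t)\,dt\,\Big|\,\f_z\Big)\Big)\to0
\]
for every bounded progressive process $\phi$.
\end{lem}

\begin{proof}
For the second claim, replace $\phi_\hht$ by $\phi_{[z]}$, using \eqref{leb}. The conditional expectation then vanishes by symmetry.

For the first claim put $\Xi=\Pi(\bar\xx_t)$ and use \eqref{Ydec}. The following bounds are uniform in $t$. The contribution of $Y^3$ is $O(\De^\chi)$. If $\|Y^2\|_{\rm var}$ denotes the total variation of $Y^2$, the contribution of $Y^2$ is at most
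\[
\de\,\E\big(\|Y^2\|_{\rm var}\max_i|\Xi|\big)\le K\De\Big(\sum_i\E\,\Xi^4\Big)^{1/4}\le K\De^{3/4}.
\]
Write $Y^1=\int\phi\,dW+Y^\perp$, where now $\phi\in L^2(dt\otimes\PP)$ and $Y^\perp$ is orthogonal to $W$. It is also orthogonal to $W'$. The variable $\Xi-\E(\Xi\mid\f_z)$ is a stochastic integral with respect to $(W,W')$ over the block, so $Y^\perp$ contributes nothing. By symmetry, neither does $\phi_{[z]}(W_\hht-W_z)$. What remains is at most
\[
K\de\sum_i\Big(\E\int_z^{z'}|\phi_s-\phi_{[z]}|^2ds\Big)^{1/2}
\le K\sqrt\De\,\Big(\sum_i\E\int_z^{z'}|\phi_s-\phi_{[z]}|^2ds\Big)^{1/2},
\]
which is $o(\sqrt\De)$ by \eqref{leb}.
\end{proof}

\begin{lem}\label{weak}
We have $\Av\big(\E(\xi'^\ka\mid\f_z)-\Ga_z\big)=o(\sqrt\De)$.
\end{lem}

\begin{proof}
By \eqref{Fbound} and \eqref{mom}, the contribution of $\EE_1$ is $O(\De^{3/4})$. We work on $\EE_2\cup\EE_3$.

\smallskip\noindent{\bf 1)} Let $v(t,\xx)$ be the expected value of $H_\ka$ when the frozen system \eqref{frozen} is started from the state $\xx$ at time $t$. On each interval $[l,l+1]$ it is an even polynomial in $\xx$, of bounded degree and with polynomial dependence on $t$. Its coefficients are polynomials in $Q^*b_z$, $Q^*\Wc Q$ and $\LL C_z\LL^*$. By Lemma \ref{struct} they are bounded \emph{uniformly in $\la$}. Moreover $Dv(0,0)=\Ga_z$, $v(2d,\cdot)=H_\ka$, and $v$ solves the backward equation of the frozen system on each of these intervals.

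The process $v(t,\xx_t)$ is continuous at the integers. Apply It\^o's formula to it, using \eqref{dyn}. The local martingale part is a martingale by \eqref{mom}, so
\begin{equation}\label{ito}
\E(\xi'^\ka\mid\f_z)-\Ga_z=\E\Big(\int_0^\varsigma D\Lambda_t\,dt\,\Big|\,\f_z\Big)
-\E\big(Dv(\varsigma,\xx_\varsigma)1_{\{\tau<z'\}}\mid\f_z\big).
\end{equation}
Here $\Lambda_t$ is the difference of the two generators, applied to $v$. To write it out, put $G_t=\LL C_\hht\LL^*$ and define the linear maps $J_t(\beta,\nu)=(\beta,m_tg_\hht^{-1}\beta,\nu)$ and $\bar J_t(\beta,\nu)=(\beta,m_t\beta,\nu)$. With derivatives taken in the current values of $(x,y,m)$,
\begin{align*}
\Lambda_t={}&Q^*(b_\hht-b_z)\cdot\partial_yv
+\tfrac12\tr\big(\partial^2v\,(J_tG_tJ_t^*-\bar J_tG_0\bar J_t^*)\big)\\
&+\sqrt\De\,\big(P^*b_\hht\cdot\partial_xv+Q^*a_\hht P\cdot\partial_mv+\ka\,Q^*\Wc P\cdot\partial^2_{yx}v\big)
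+\tfrac12\ka\De\,P^*\Wc P\cdot\partial^2_{xx}v .
\end{align*}
We decompose
\[
J_tG_tJ_t^*-\bar J_tG_0\bar J_t^*=J_t\LL(C_\hht-C_z)\LL^*J_t^*+(J_t-\bar J_t)G_0J_t^*+\bar J_tG_0(J_t-\bar J_t)^* .
\]
Here $G_0$ is bounded, and $J_t-\bar J_t$ is linear in $g_\hht^{-1}-I=-g_\hht^{-1}P^*(c_\hht-c_z)P$. Thus every term of $\Lambda_t$ has at most two explicit factors $P$ or $\LL$, and by \eqref{sizes} the factor $D$ compensates them. Since $c$ is a block of $C$, we conclude that
\begin{equation}\label{form}
D\Lambda_t=(Y_\hht-Y_z)\cdot\Pi(\xx_t,g_\hht^{-1})+\sqrt\De\,(1,b_\hht,a_\hht)\cdot\Pi'(\xx_t)+\De\,\Pi''(\xx_t).
\end{equation}
The components of $\Pi,\Pi',\Pi''$ are polynomials of bounded degree. Their coefficients depend on $t$, are $\f_z$-measurable, and are bounded uniformly in $\la$. A derivative in $x$ or $m$ reverses the parity, as does a factor $m$, while a derivative in $y$ preserves it. So $\Pi$ is even in $\xx$ and $\Pi'$ is odd.

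\smallskip\noindent{\bf 2)} Split the last term of \eqref{ito} according to whether $|v(\varsigma,\xx_\varsigma)|\le\De^{-1/4}$ or not. By \eqref{mom} and Lemma \ref{count}, its contribution is at most
\[
K\De^{-1/4}\Av(\la1_{\{\tau<z'\}})+K\De\le K\De^{3/4}\log(1/\De).
\]
By \eqref{form}, \eqref{mom}, \eqref{osc} and the Cauchy--Schwarz inequality, the integral in \eqref{ito} contributes at most $K\sqrt\De\,\Av(1_{\EE_2})^{1/2}$ on $\EE_2$, with $K$ independent of $\eta$.

On $\EE_3$, Lemma \ref{approx} and \eqref{osc} allow us to replace $(\xx_t,g_\hht^{-1})$ by $(\bar\xx_t,I)$ in \eqref{form}, and $\varsigma$ by $2d$, at a cost $o(\sqrt\De)$. The resulting contribution is $o(\sqrt\De)$ by Lemma \ref{parity}. We conclude with \eqref{middle}.
\end{proof}

The usual estimate for Riemann sums does not apply to $\Ga$, which is not a smooth function of $Y$ near a drop of the rank. We use the following substitute.

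\begin{lem}\label{riem}
We have $\sup_{t\le2d}\Av\big(\E(\Ga_\hht-\Ga_z\mid\f_z)\big)=o(\sqrt\De)$.
\end{lem}

\begin{proof}
By \eqref{Fbound} and \eqref{superla}, the contribution of $\EE_1$ is $O(\De^{3/4})$. Outside $\EE_1$, the same inequalities at time $\tau$ and \eqref{sizes} give
\[
\E\big(|\Ga_\hht-\Ga_{\hht\wedge\tau}|\mid\f_z\big)\le K\la\,\PP(\tau<z'\mid\f_z).
\]
By Lemma \ref{count} we may therefore replace $\hht$ by $\hht\wedge\tau$.

\smallskip\noindent{\bf 1)} We claim that, for $t\le\varsigma$ and uniformly in $\la\ge\De$,
\begin{equation}\label{lip}
|\Ga_\hht-\Ga_z|\le K\la\epsilon,\qquad\text{where}\quad\epsilon=\big(|Y_\hht-Y_z|+\sqrt\De\,|m_t|\big)/\la .
\end{equation}
For $\epsilon>1$ this follows from \eqref{Fbound} and \eqref{sizes}. Let $\epsilon\le1$. By \eqref{square} and $s^r=0$, the pair
\[
P'=Pg_\hht^{-1/2},\qquad Q'=Q-\sqrt\De\,Pg_\hht^{-1}m_t^*
\]
is a frame of $c_\hht$, and $\det(P',Q')^{-2}=D\det g_\hht$. We have $|g_\hht-I|\le K\epsilon$, $|Q'-Q|\le K\epsilon\sqrt\la$ and $\|P'\|\le K/\sqrt\la$. The associated map is
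\[
\LL'(\beta,\nu)=\big(g_\hht^{-1/2}P^*\beta,\ Q^*\nu Pg_\hht^{-1/2}\big)+\big(0,\ (Q'-Q)^*\nu P'\big),
\]
so $\LL'=(I+O(\epsilon))\LL+O(\epsilon)$. Since $\|\LL C_z^{1/2}\|\le K$ by Lemma \ref{struct}, we get $\LL'C_z\LL'^*=\LL C_z\LL^*+O(\epsilon)$. Also $\LL'(C_\hht-C_z)\LL'^*=O(\epsilon)$, because $\|\LL'\|^2\le K/\la$. By Lemma \ref{struct}, formula \eqref{Psi} applies at time $z$ with $(P,Q)$ and at time $\hht$ with $(P',Q')$. The arguments of $\Psi$ are bounded and differ by $O(\epsilon)$. As $D\le K\la$, this proves \eqref{lip}.

By \eqref{lip}, \eqref{mom} and \eqref{osc}, the contribution of $\EE_2$ is at most $K\sqrt\De\,\Av(1_{\EE_2})^{1/2}$.

\smallskip\noindent{\bf 2)} On $\EE_3$ and up to time $\tau$, the spectrum of $c$ lies in $\{0\}\cup[\eta/2,K]$. Choose $\varphi\in C_c^\infty(\R)$ with $\varphi(0)=0$ and $\varphi(x)=1/x$ on $[\eta/2,K]$. Then $c^+=\varphi(c)$, so on $[z,\tau]$ the process $\Ga$ is a fixed smooth function of $Y$. By Taylor's formula,
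\[
|\E(\Ga_{\hht\wedge\tau}-\Ga_z\mid\f_z)|\le K_\eta|\E(Y_{\hht\wedge\tau}-Y_z\mid\f_z)|+K_\eta\De\,\E(\varpi^2\mid\f_z).
\]
By \eqref{Ydec} and \eqref{osc}, the contribution of $\EE_3$ is at most $K_\eta(\De+\De^\chi)$. We conclude with \eqref{middle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CLT}]
{\bf 1)} By \eqref{Fbound}, \eqref{mom} and Lemma \ref{approx}, we have $\Av((\xi'^\ka-\bar\xi^\ka)^2)\to0$. Together with Lemma \ref{weak}, this shows that \eqref{doob} applies to $\xi'^\ka-\bar\xi^\ka$. It also applies to $\de^{-1}\int_z^{z'}(\Ga_s-\Ga_z)\,ds$, by Lemma \ref{riem} and because $\Ga$ is bounded and c\`adl\`ag. Finally, $\sqrt\De\sum_i|\xi^\ka-\xi'^\ka|\toop0$ by Proposition \ref{key}. Hence, uniformly in $t\le T$,
\[
U(r)_t^{n,\ka}=\sum_{i<[t/\de]}\zeta^\ka+o_\PP(1),\qquad\zeta^\ka=2d\sqrt\De\,(\bar\xi^\ka-\Ga_z).
\]

\smallskip\noindent{\bf 2)} We use \cite[Theorem IX.7.28]{JS} in the following form. Let $\mathbf W$ be a Brownian motion. Let $\zeta$ be $\f_{z'}$-measurable vectors with $\E(\zeta\mid\f_z)=0$ and $\sum_i\E|\zeta|^4\to0$. Suppose that, for each $t$,
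\[
\sum_{i<[t/\de]}\E(\zeta\zeta^*\mid\f_z)\toop\int_0^t\upsilon_s\,ds,\qquad
\sum_{i<[t/\de]}\E\big(\zeta(\mathbf W_{z'}-\mathbf W_z)^*\mid\f_z\big)\toop\int_0^t\psi_s\,ds ,
\]
and that the second sum tends to $0$ when $\mathbf W$ is replaced by any bounded martingale orthogonal to it. Then the partial sums of $\zeta$ converge stably in law to
\begin{equation}\label{limit}
\int_0^\cdot\psi_s\,d\mathbf W_s+\int_0^\cdot(\upsilon_s-\psi_s\psi_s^*)^{1/2}\,dW''_s,
\end{equation}
where $W''$ is a new independent Brownian motion.

Take $\mathbf W=(W,W')$. The moment condition follows from \eqref{Fbound}. The first convergence holds with $\upsilon_s^{\ka\ka'}=2d(\Theta_s^{\ka\ka'}-\Ga_s^2)$, by Riemann integration. The covariance with the increment of $W$ is zero, as $\bar\xi^\ka$ is invariant under $\bar W\to-\bar W$. The covariance with the increment of $W'$ is $\de$ times the polynomial $\E(F^\ka\bar W'_{2d})$ evaluated at $(b_z,C_z,c_z^+)$. As a process in time, this polynomial is bounded and c\`adl\`ag for the same reason as $\Ga$, which gives the second convergence. Orthogonal martingales contribute zero, because $\zeta$ is a stochastic integral with respect to $\mathbf W$ over the block.

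Thus \eqref{limit} involves only $W'$ and $W''$. These are independent of $\f$ and of the integrands, which are functions of $Y$. Given $\f$, the limit is therefore a continuous centered Gaussian martingale with covariance $\int_0^t\upsilon_s\,ds$, which is \eqref{cov}.
\end{proof}

\subsection{Proof of Corollary \ref{feas} and Proposition \ref{test}}

We work on $\Om_T^r$. There $r_t=r$ on a set of positive measure, so Lemma \ref{pos} gives $S(r)_T>0$ and $V(T)>0$. With $\widetilde S^\ka=S_T^{n,\ka}/(\ka\De)^{d-r}$,
\[
\wR(n,T)-r=\frac{\log(\widetilde S^1/\widetilde S^2)}{\log2},\qquad
V(n,T)=\frac{2d\,\de}{(\log2)^2}\sum_i\Big(\frac{\xi^1}{\widetilde S^1}-\frac{\xi^2}{\widetilde S^2}\Big)^2 .
\]
Under (H1), Theorem \ref{LLN} gives both convergences in probability, and hence the consistency of the test. By the mean value theorem it also gives
\begin{equation}\label{delta}
\frac{\wR(n,T)-r}{\sqrt\De}=(1+o_\PP(1))\,\frac{U(r)_T^{n,1}-U(r)_T^{n,2}}{S(r)_T\log2}.
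\end{equation}
Under (H2) the right side converges $\f$-stably, by Theorem \ref{CLT}. Given $\f$, its limit is centered Gaussian with variance $V(T)$. The remaining claims follow. \qed

\subsection{Proof of Propositions \ref{CE1} and \ref{CE2}}

\begin{proof}[Proof of Proposition \ref{CE1}]
Choose $\beta\in(2/d,1/p)$ and a subsequence $\ep_k=\De_{n_k}$ with $\ep_{k+1}<\ep_k/2$ and $4d\ep_1<T$. Divide $[2d\ep_k,4d\ep_k]$ into $d$ consecutive intervals $I_{k,l}$ of length $2\ep_k$. With $(\ee_l)$ the canonical basis, put
\[
c_t=\ep_k^{-\beta}\,\mathrm{dist}(t,\partial I_{k,l})\,\ee_l\ee_l^*\qquad\text{for }t\in I_{k,l},
\]
and $c_t=0$ elsewhere. Then $c$ is absolutely continuous, $R_T=1$, and $\int_0^T|a_t|^pdt=2d\sum_k\ep_k^{1-p\beta}<\infty$.

Let $n=n_k$. The $l$th column in $f_1^{n,2}$ is $(\ep_k^{1-\beta}/2)^{1/2}\Phi_l\ee_l+O_\PP(\sqrt{\ep_k})$, with independent standard normal variables $\Phi_l$. So $\ep_k^{-(1-\beta)d}f_1^{n,2}$ converges in law to an a.s.\ positive variable. Since $\beta d>2$,
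\[
\De_n^{1-d}S_T^{n,2}\ge2d\,\ep_k^{2-\beta d}\,\big(\ep_k^{-(1-\beta)d}f_1^{n,2}\big)\toop\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{CE2}]
{\bf 1)} Put $h=\ka\De$ and let $\varrho^\ka$ be the average of $\varrho$ over $[z,z+h]$. In model (i), $\xi^\ka$ is the square of an $\mathcal N(\varrho^\ka,1)$ variable independent of $\f_z$.

In model (ii), let $\De_1X$ and $\De_2X$ be the increments over $I_1=[z,z+h]$ and $I_2=[z+h,z+2h]$. Integration by parts gives
\[
\det(\De_1X,\De_2X)=\De_1B\int_{I_2}(W_s-W_{z+h})\,dB_s
+\De_2B\Big(\int_{I_1}(B_s-B_z)\,dW_s+h\varrho^\ka\Big).
\]
Given $\f_z$ the two terms are orthogonal, with second moments $h^3/2$ and $h^3/2+h^3(\varrho^\ka)^2$. Given $\f$, the perturbation adds $h^2(|\De_1X|^2+|\De_2X|^2)+2h^4$ to the expected squared determinant. Hence $\E(\xi^\ka\mid\f_z)=3+2W_z^2+(\varrho^\ka)^2+4h$.

In both models these formulas show that $\E((\xi^\ka)^2)\le K$ and that
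\begin{equation}\label{gap}
\E(\xi^1-\xi^2\mid\f_z)=(\varrho^1)^2-(\varrho^2)^2+O(\De),
\end{equation}
where the right side is non-random.

\smallskip\noindent{\bf 2)} Choose a subsequence $\ep_k=\De_{n_k}$ that decreases so fast that
\[
\sum_k\ep_k^\chi\le\tfrac14,\qquad\sum_{l>k}\ep_l^\chi=o(\ep_k^\chi),\qquad\sum_{l<k}\ep_l^{\chi-1}=o(\ep_k^{\chi-1}).
\]
Put $\varrho_t=\frac12+\sum_k\ep_k^\chi\sin(\pi t/\ep_k)$. Splitting the series according to whether $\ep_k\le|t-s|$ shows that $|\varrho_t-\varrho_s|\le K|t-s|^\chi$.

Let $n=n_k$. Every $z$ is a multiple of $2\De$, so the $k$th sine has average $2/\pi$ over $[z,z+\De]$ and average $0$ over $[z,z+2\De]$. The other terms contribute $o(\De^\chi)$ to $\varrho^1-\varrho^2$. Uniformly over the blocks we thus have $\varrho^1-\varrho^2=(2/\pi+o(1))\De^\chi$ and $\varrho^1+\varrho^2=2\varrho_z+o(1)$. By \eqref{gap},
\[
U(r)_T^{n,1}-U(r)_T^{n,2}=\De^{\chi-1/2}\Big(\frac4\pi\int_0^T\varrho_t\,dt+o(1)\Big)+\mathcal M_n ,
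\]
where the $o(1)$ is non-random and the variables $\mathcal M_n$ are centered and bounded in $L^2$.

If $\chi=1/2$, the left side is uniformly integrable and its mean has a positive limit. So it cannot converge in law to the symmetric variable $\mathcal U(r)_T^1-\mathcal U(r)_T^2$. If $\chi<1/2$, it tends to $+\infty$ in probability. As (H1) holds, \eqref{delta} and Corollary \ref{feas} then give $\PP(\mathcal C_{n_k}^r)\to1$.
\end{proof}

\end{document}
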